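# Local Integration of Fréchet Subgradients along Topological Manifolds in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

We show that on $\mathbb R^n$ a topological condition on the subdifferential graph can replace prox-regularity in local integration. Suppose that the graphs of the Fréchet subdifferentials of two lower semicontinuous functions share a connected topological $n$-manifold, along which the difference of the functions is continuous. Then the difference is constant along that manifold. No uniform subgradient inequality and no rectifiability is assumed. The proof rests on a Sard-type theorem valid for any two lower semicontinuous functions on $\mathbb R^n$: for almost every level of their difference, the compact subsets of the common graph at that level have topological dimension at most $n-2$. Examples show that the integration theorem fails for manifolds of dimension $n-1$ (when $n\ge2$), without the continuity assumption, for limiting subgradients, and in Hilbert space.

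Keywords: Integration of subgradients, subdifferential determination, Fréchet subgradients, prox-regular functions, subgradient localization, topological dimension, Cantor manifolds, Sard's theorem.

2020 Mathematics Subject Classification: Primary 49J52; Secondary 54F45, 28A75

## 1. Introduction and main result

When do the subgradients of a function determine it up to an additive constant? They do so for lower semicontinuous (l.s.c.) convex functions; see Rockafellar [18]. Poliquin [15] obtained a local result for primal-lower-nice functions. It was extended to Hilbert spaces in [20] and [3], and to Banach spaces by Ivanov, Konstantinov and Zlateva [12]. Other positive results concern essentially smooth Lipschitz functions [5], regular directionally Lipschitz functions [21], and the upper semismooth functions of Lassonde [13]. Some assumption is needed, as is shown by the Lipschitz functions of Benoist [2] and by the following classical example.

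**Example 1.1 (Whitney [22]).** There are a $\mathcal C^1$ function $w$ on $\mathbb R^2$ and an arc $A$ such that $\nabla w=0$ on $A$, although $w$ is not constant on $A$. Let $\delta_A$ be the indicator function of $A$. Then $\delta_A$ and $\delta_A+w$ have the same Fréchet subgradients everywhere, and their common subdifferential graph is path connected. Yet they do not differ by a constant.

The results just quoted use all the subgradients at the points considered. Boralugoda and Poliquin [4] proved a theorem whose conclusion is local in the subgradient as well. Let two functions on a Hilbert space be prox-regular at $\bar x$ for $\bar v$ and have the same limiting subgradients near $\bar x$, and let one of them be subdifferentially continuous at $\bar x$ for $\bar v$. Then their difference is constant on the set of points near $\bar x$ that have a subgradient near $\bar v$. This set can be very thin, and it is convenient to regard the difference as a function on the subdifferential graph.

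In $\mathbb R^n$, under these assumptions, the graph is an $n$-dimensional Lipschitz manifold around $(\bar x,\bar v)$. This was shown by Poliquin and Rockafellar [16], extending a theorem of Minty [14]. The chart comes from the proximal mapping, which is also the main tool in [4]. We show here that a merely *topological* manifold suffices. Neither the quadratic estimate that defines prox-regularity nor any other uniform estimate is needed.

Except in Example 1.11, all functions map $\mathbb R^n$ into $\mathbb R\cup\{+\infty\}$. We follow the terminology of [19]. A vector $v$ is a *Fréchet subgradient* of $f$ at $x$, written $v\in\hat\partial f(x)$, if $f(x)$ is finite and
$$f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|).$$
The set $\hat\partial f(x)$ is convex. The set of limiting subgradients is denoted by $\partial f(x)$. We say that $f$ is *subdifferentially continuous* at $(\bar x,\bar v)\in\operatorname{gph}\partial f$ if $(x,v)\mapsto f(x)$ is continuous at that pair relative to $\operatorname{gph}\partial f$. Given $f_1$ and $f_2$, we put
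$$G:=\operatorname{gph}\hat\partial f_1\cap\operatorname{gph}\hat\partial f_2,\qquad h(x,v):=h(x):=f_1(x)-f_2(x).$$
Thus $h$ is finite on $G$. By an *$n$-manifold* we mean a subset of $\mathbb R^n\times\mathbb R^n$ that is locally homeomorphic to $\mathbb R^n$ in its relative topology. Nothing is required of the way it is embedded.

**Theorem 1.2.** *Let $f_1$ and $f_2$ be l.s.c. functions on $\mathbb R^n$, and let $M\subset G$ be a connected $n$-manifold on which $h$ is continuous. Then there is a constant $c$ such that $f_1(x)=f_2(x)+c$ for all $(x,v)\in M$.*

The first corollary has the same form as the theorem of [4]. It contains the finite-dimensional case of that theorem; see Remark 2.5.

**Corollary 1.3.** *Let $f_1$ and $f_2$ be l.s.c. functions on $\mathbb R^n$, and let $\bar v\in\partial f_1(\bar x)$. Assume that $\operatorname{gph}\partial f_1$ and $\operatorname{gph}\partial f_2$ meet an open neighborhood of $(\bar x,\bar v)$ in the same set $M$, and that $M$ is an $n$-manifold. Assume also that at each $(x,v)\in M$ both functions are subdifferentially continuous and have $v$ as a Fréchet subgradient. Then there are $c\in\mathbb R$ and $\varepsilon>0$ such that $f_1(x)=f_2(x)+c$ whenever $\|x-\bar x\|\le\varepsilon$ and $\partial f_1(x)$ contains a vector $v$ with $\|v-\bar v\|\le\varepsilon$.*

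The second corollary is global. By Minty's theorem, its assumptions on $f_1$ hold for proper l.s.c. convex functions.

**Corollary 1.4.** *Let $f_1$ and $f_2$ be l.s.c. functions on $\mathbb R^n$ that are subdifferentially continuous at all pairs. If $\hat\partial f_1=\hat\partial f_2$ and the graph of this mapping is a connected $n$-manifold, then $f_1=f_2+c$ on all of $\mathbb R^n$ for some constant $c$.*

Theorem 1.2 is deduced from a result about arbitrary l.s.c. functions. Here and below $\dim$ denotes topological (covering) dimension, with $\dim\emptyset=-1$.

**Theorem 1.5.** *Let $f_1$ and $f_2$ be any l.s.c. functions on $\mathbb R^n$.*

(a) *Every compact subset of $G$ has dimension at most $n$.*

(b) *There is a countable set $Q\subset\mathbb R$ such that every compact subset of $G\cap\{h\notin Q\}$ has dimension at most $n-1$.*

(c) *For almost every $t\in\mathbb R$, every compact subset of $G\cap\{h=t\}$ has dimension at most $n-2$.*

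Part (b) says that any two l.s.c. functions differ by countably many constants on their common graph, apart from a set that contains no compact subset of full dimension. Part (a), with $f_1=f_2$, may be compared with the dimension theorems for semialgebraic functions in [7].

When continuity is not assumed, integration remains possible around most pairs.

**Theorem 1.6.** *Let $f_1$ and $f_2$ be l.s.c. functions on $\mathbb R^n$, and let $\Gamma\subset G$. Assume that either*

(i) *$\Gamma$ is an $n$-manifold, or*

(ii) *$\Gamma$ is locally compact and relatively open in $\operatorname{gph}\hat\partial f_1$.*

*Then $h$ is locally constant on a dense, relatively open subset of $\Gamma$.*

The local compactness in (ii) is automatic when $f_1$ is finite and continuous with $\partial f_1=\hat\partial f_1$, because the graph is then closed.

Several ingredients of the proofs are classical. Proposition 2.2 adapts the rectifiability of the singular sets of convex and semiconvex functions; see Zajíček [24] and Alberti, Ambrosio and Cannarsa [1]. Proposition 2.3 is a first-order estimate of the type found in Dubovitskiĭ's form of Sard's theorem; see [10], and Choquet [6] for early work on excluding Whitney's phenomenon. Proposition 2.4 combines the arguments behind Szpilrajn's inequality and the theorems of Hurewicz and Vaĭnshteĭn on mappings that lower dimension; see [11] and [8].

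What appears to be new is their use on subdifferential graphs, and the resulting integration theorems. Such a graph can have Hausdorff dimension greater than $n$, even for a $\mathcal C^1$ function. We therefore use measure only in the variable $x$, and topological dimension in the variable $v$.

We now examine the assumptions.

**Example 1.7 (necessity of dimension $n$).** Let $n\ge2$, and take $w$ and $A$ from Example 1.1. Put $f_1(x)=w(x_1,x_2)$ and $f_2=0$. If $A_0$ is the arc $A$ without its endpoints, then $(A_0\times\mathbb R^{n-2})\times\{0\}$ is a connected topological manifold of dimension $n-1$ in $G$. On it $h$ is continuous and not constant. The same example shows that the bounds in Theorem 1.5(b) and (c) cannot be lowered.

**Example 1.8 (necessity of continuity and of Fréchet subgradients).** Let $n=1$ and $M=\mathbb R\times\{0\}$. As in [4, Example 1.3], let $f_i(x)=0$ for $x\le0$ and $f_i(x)=i$ for $x>0$. Then $M\subset G$, but $h$ jumps at the origin.

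Next, Benoist [2] constructed Lipschitz functions, not differing by constants, whose proximal subdifferential is $(-1,1)$ on a countable dense set and empty elsewhere. Their limiting subdifferential is $[-1,1]$ at every point, so its graph contains $M$. Hence $\hat\partial$ cannot be replaced by $\partial$ in Theorem 1.2.

**Example 1.9 (regularity alone is not enough).** Let $I_j=[2^{-j},2^{-j}+8^{-j}]$ for $j\ge1$. Take a continuous $u:(0,\infty)\to[0,1]$ that equals $1$ outside these intervals and vanishes at a point $a_j$ of each $I_j$. With $F=(-\infty,0]\cup\bigcup_jI_j$, put
$$f_1(x)=\begin{cases}-x&\text{if }x\le0,\\ \int_0^xu&\text{if }x>0,\end{cases}\qquad f_2(x)=f_1(x)-\int_0^x\min\{\tfrac14,\operatorname{dist}(t,F)\}\,dt .$$
Both functions are Lipschitz, are $\mathcal C^1$ away from $0$, and equal $|x|+o(|x|)$ at $0$. They satisfy $\partial f_i=\hat\partial f_i$, and their subdifferential graphs agree in $\mathbb R\times(-\frac12,\frac12)$. However, $(a_j,0)\to(0,0)$ and the numbers $h(a_j)$ are all different.

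So the manifold assumption cannot be omitted from Corollary 1.3, and the dense set in Theorem 1.6(ii) need not be all of $\Gamma$. Moreover, $G$ contains an arc over each $I_j$, so the set $Q$ in Theorem 1.5 must be infinite here.

The next example shows that Corollary 1.3 cannot be proved by integrating along rectifiable curves that join the points in question.

**Example 1.10 (a topological plane without the required rectifiable curves).** We construct a locally Lipschitz $f$ on $\mathbb R^2$ with the following properties. First, $\partial f=\hat\partial f$, and the graph of this mapping is homeomorphic to $\mathbb R^2$. Second, the origin is a limit of stationary points that cannot be joined to it by a rectifiable curve in
$$\Sigma:=\{x\mid \|v\|\le\tfrac12\text{ for some }v\in\partial f(x)\}.$$

Let $B\subset[0,1]$ be the middle-third Cantor set. For each bounded component $I$ of $\mathbb R\setminus B$, identify $I\times(-1,1)$ with the square $(-1,1)^2$ by rescaling the first variable. Rotate the circle of radius $r$ about the center through a smoothly varying angle, equal to $2\pi N_I$ for $r\le\frac12$ and to $0$ for $r\ge\frac34$. Here $N_I$ is an integer with $N_I\ge1+2/|I|$. Extended by the identity, these twists define a diffeomorphism $\Psi$ of $(\mathbb R\setminus B)\times\mathbb R$.

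Let $\theta$ be smooth, odd and nondecreasing, with $\theta=1$ on $[\frac12,\infty)$. Define $U$ and $\Phi$ on $(\mathbb R\setminus B)\times\mathbb R$ by
$$U(\Psi(s,y))=\theta(y),\qquad \Phi(s,y)=1+\int_{-1}^yU(s,\tau)\,d\tau .$$
Then $|\Phi-|y||\le4$ and $|\Phi-yU|\le6$. The partial derivative $\Phi_s$ is bounded on each $I\times\mathbb R$ and vanishes over the two unbounded components. Choose a $\mathcal C^1$ function $\rho\ge0$ with zero set $B$, so small that $\rho(s)|\Phi_s(s,y)|\le\operatorname{dist}(s,B)$. Set
$$f(s,z)=\begin{cases}\rho(s)\,\Phi(s,z/\rho(s))&\text{if }s\notin B,\\ |z|&\text{if }s\in B.\end{cases}$$

We have $|f(s,z)-|z||\le4\rho(s)$, and $\rho=\rho'=0$ on $B$. For $s\notin B$, writing $y=z/\rho(s)$, we have
$$f_z=U(s,y),\qquad f_s=\rho'(\Phi-yU)+\rho\,\Phi_s .$$
Hence $f_s$ exists everywhere, is continuous, and vanishes on $B\times\mathbb R$. It follows that $f$ is locally Lipschitz and is $\mathcal C^1$ outside $B\times\{0\}$. On $B\times\{0\}$ we have $\hat\partial f=\partial f=\{0\}\times[-1,1]$.

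After the continuous coordinate $f_s$ is discarded, the subdifferential graph becomes
$$Z=\{(s,z,p)\mid p=U(s,z/\rho(s))\text{ if }s\notin B,\quad p\in\partial|\cdot|(z)\text{ if }s\in B\}.$$
In the variables $(s,z)$ the twists are supported in disjoint sets whose diameters tend to zero, so they define a homeomorphism of the plane. Undoing it carries $Z$ onto the set defined in the same way with $\theta(z/\rho(s))$ in place of $U(s,z/\rho(s))$. On that closed set, $(s,z,p)\mapsto(s,z+p)$ is a proper continuous bijection onto $\mathbb R^2$. Thus $\operatorname{gph}\partial f$ is homeomorphic to $\mathbb R^2$.

Finally, consider a curve in $\Sigma$ that crosses a strip $I\times\mathbb R$. In the variables $(s,y)$, its preimage under $\Psi$ stays in the band $|y|<\frac12$. The preimage therefore crosses the annulus $\frac12\le r\le\frac34$ while its polar angle changes by less than $\pi$. The curve itself then makes at least $N_I-1$ full turns in the annulus, and its $s$-coordinate has variation at least $(N_I-1)|I|/2\ge1$. A curve from the origin to a stationary point $(s,0)$ with $s\in B\setminus\{0\}$ crosses infinitely many strips. If it lies in $\Sigma$, it has infinite length.

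**Example 1.11 (necessity of finite dimension).** Let $X=L^2(\mathbb R)$, and consider the helix (see Wilson [23]) given by $\gamma(t)=\mathbf 1_{[0,t]}$ for $t\ge0$ and $\gamma(t)=-\mathbf 1_{[t,0]}$ for $t<0$. Since $\|\gamma(s)-\gamma(t)\|^2=|s-t|$, the set $C=\gamma(\mathbb R)$ is closed and homeomorphic to $\mathbb R$. Put $f_1(\gamma(t))=t$ and $f_2(\gamma(t))=0$, with both functions equal to $+\infty$ off $C$. For every $v\in X$,
$$|\langle v,\gamma(s)-\gamma(t)\rangle|\le\Big|\int_t^sv^2\Big|^{1/2}\|\gamma(s)-\gamma(t)\|=o(\|\gamma(s)-\gamma(t)\|)\quad\text{as }s\to t.$$
Hence $\hat\partial f_i=\partial f_i=X$ at every point of $C$. Both functions are l.s.c. and subdifferentially continuous, and their common graph $C\times X$ is homeomorphic to $X$. Nevertheless $h$ is not constant on any nonempty open part of the graph. The infinite-dimensional theorem of [4] thus has no such topological version.

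## 2. Proof of the main result

We use three facts of dimension theory for subsets of Euclidean spaces. All are proved in [11].

- **(D1)** A countable union of relatively closed sets of dimension at most $m$ has dimension at most $m$ (Theorem III 2).
- **(D2)** A connected topological $n$-manifold cannot be disconnected by a subset of dimension at most $n-2$ (Theorem IV 4, Corollary 1).
- **(D3)** A compact set of dimension $d\ge1$ contains a $d$-dimensional *Cantor manifold*, that is, a compact set of dimension $d$ that cannot be disconnected by a subset of dimension at most $d-2$ (Theorem VI 8).

We write $\mathcal H^s$ for Hausdorff outer measure, $\mathcal H^0$ being counting measure. We also need Eilenberg's inequality [9, 2.10.25]. If $s\ge1$, $A\subset\mathbb R^n$ is any set and $\varphi:\mathbb R^n\to\mathbb R$ is Lipschitz, then
$$\int^*_{\mathbb R}\mathcal H^{s-1}\big(A\cap\varphi^{-1}(t)\big)\,dt\le c_s\operatorname{Lip}(\varphi)\,\mathcal H^s(A),\tag{1}$$
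where $\int^*$ is the upper integral. Finally, we put $\pi(x,v):=x$ and $D:=\pi(G)$.

We begin by recovering uniformity on countably many pieces of the graph.

**Lemma 2.1.** *Let $f$ be l.s.c. and let $\varepsilon>0$. Then $\operatorname{gph}\hat\partial f$ is a countable union of relatively closed sets $E$ such that*
$$|f(x')-f(x)-\langle v,x'-x\rangle|\le\varepsilon\|x'-x\|\quad\text{for all }(x,v),(x',v')\in E.\tag{2}$$

**Proof.** Let $E_j$ consist of the pairs $(x,v)\in\operatorname{gph}\hat\partial f$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\varepsilon2\|y-x\|\quad\text{whenever }\|y-x\|<1/j.$$
These sets cover the graph, and they are relatively closed because $f$ is l.s.c. Cover $\mathbb R^{2n}$ by countably many closed cubes of diameter less than $\min\{1/j,\varepsilon/2\}$, and let $E$ be the intersection of $E_j$ with one of them.

For $(x,v),(x',v')\in E$, the inequality at $(x,v)$ gives the lower bound in (2). The inequality at $(x',v')$ gives
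$$f(x')-f(x)\le\langle v',x'-x\rangle+\tfrac\varepsilon2\|x'-x\|\le\langle v,x'-x\rangle+\varepsilon\|x'-x\|.\qquad\square$$

Apply the lemma to $f_1$ and $f_2$ with $\varepsilon/2$, and intersect the pieces. The linear terms cancel, and we obtain the following property.

**(P)** *For each $\varepsilon>0$, the set $G$ is a countable union of relatively closed sets $F$ such that $h$ is $\varepsilon$-Lipschitz on $\pi(F)$. In particular, $h$ is continuous on each $F$.*

For $x\in\operatorname{dom}\hat\partial f$, let $d(x)$ be the dimension of the convex set $\hat\partial f(x)$. Let $P_x$ be the orthogonal projection onto the subspace $(\hat\partial f(x)-\hat\partial f(x))^\perp$, which has dimension $n-d(x)$.

**Proposition 2.2.** *Let $f$ be l.s.c. Then $\operatorname{dom}\hat\partial f$ is a countable union of sets $L$ on each of which $d$ is constant and*
$$\|x'-x\|\le2\|P_{x_0}(x'-x)\|\quad\text{for all }x_0,x,x'\in L.\tag{3}$$
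*Consequently, for $k=0,\dots,n$, the set $S_k:=\{x\in\operatorname{dom}\hat\partial f\mid d(x)\ge k\}$ has $\sigma$-finite $\mathcal H^{n-k}$ measure.*

**Proof.** On the set where $d=0$, inequality (3) is trivial. Fix $k\ge1$. For a $k\times n$ matrix $A$, let $\sigma(A)$ be its $k$-th singular value. The function $\sigma$ is $1$-Lipschitz in the operator norm, and $\|Au\|\ge\sigma(A)\|u\|$ for $u$ in the row space of $A$. For each rational $k\times n$ matrix $A$ of rank $k$, fix a covering as in Lemma 2.1 with $\varepsilon=\sigma(A)/(16\sqrt k)$.

Let $d(x)=k$. Choose affinely independent vectors $v_0,\dots,v_k\in\hat\partial f(x)$, and let $A_x$ be the matrix with rows $v_i-v_0$, $i=1,\dots,k$. Its kernel is the range of $P_x$. Choose a rational $A$ of rank $k$ with $\|A-A_x\|\le\sigma(A)/8$. In the covering attached to $A$, choose sets $E_0,\dots,E_k$ with $(x,v_i)\in E_i$. There are only countably many possible lists $(A,E_0,\dots,E_k)$. Let $L$ be the set of points that receive a given list.

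Take $x_0,x,x'\in L$, and write $u=x'-x$ and $\sigma=\sigma(A)$. Applying (2) in $E_i$ and in $E_0$, we get $|\langle v_i-v_0,u\rangle|\le2\varepsilon\|u\|$. Thus $\|A_xu\|\le\sigma\|u\|/8$. Since $\|A_{x_0}-A_x\|\le\sigma/4$ and $\sigma(A_{x_0})\ge7\sigma/8$, it follows that
$$\tfrac78\sigma\,\|u-P_{x_0}u\|\le\|A_{x_0}u\|\le\tfrac38\sigma\|u\|.$$
Hence $\|P_{x_0}u\|\ge\frac47\|u\|$, which proves (3).

By (3), a set $L$ on which $d=l$ is a Lipschitz image of a subset of $\mathbb R^{n-l}$. Taking the union over $l\ge k$ gives the last assertion. $\square$

**Proposition 2.3.** *Let $f_1$ and $f_2$ be l.s.c., let $s\ge1$, and let $A\subset D$ have $\sigma$-finite $\mathcal H^s$ measure. Then $\mathcal H^{s-1}(A\cap\{h=t\})=0$ for almost every $t$.*

**Proof.** We may assume that $\mathcal H^s(A)<\infty$. The set $Y=\operatorname{dom}f_1\cap\operatorname{dom}f_2$ is Borel, and $h$ is a Borel function on it.

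Given $\varepsilon>0$, let $F_1,F_2,\dots$ be as in (P). Extend the restriction of $h$ to $\pi(F_j)$ to an $\varepsilon$-Lipschitz function $h_j$ on $\mathbb R^n$. Let $Y_j$ be the set of $x\in Y$ for which $j$ is the first index with $h(x)=h_j(x)$. The sets $Y_j$ are disjoint and Borel, and they cover $D$. By (1) and the countable subadditivity of the upper integral,
$$\begin{aligned}\int^*\mathcal H^{s-1}(A\cap\{h=t\})\,dt&\le\sum_j\int^*\mathcal H^{s-1}\big(A\cap Y_j\cap h_j^{-1}(t)\big)\,dt\\&\le c_s\varepsilon\sum_j\mathcal H^s(A\cap Y_j)=c_s\varepsilon\,\mathcal H^s(A).\end{aligned}$$
The last equality needs only the measurability of the sets $Y_j$, not that of $A$. Now let $\varepsilon\searrow0$. $\square$

The next proposition turns measure estimates in the variable $x$ into a bound on dimension in $(x,v)$. For compact $K\subset\mathbb R^n\times\mathbb R^n$ and $k\ge0$, put
$$K_x:=\{v\mid(x,v)\in K\},\qquad T_k(K):=\{x\mid\dim K_x\ge k\}.$$

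**Proposition 2.4.** *Let $m\ge-1$ be an integer, and let $K\subset\mathbb R^n\times\mathbb R^n$ be compact. If*
$$\mathcal H^{m+1-k}(T_k(K))=0\quad\text{for }k=0,\dots,m+1,\tag{4}$$
*then $\dim K\le m$.*

**Proof.** We use induction on $m$. For $m=-1$, condition (4) says that $T_0(K)=\pi(K)$ is empty, so $K$ is empty.

Let $m\ge0$, and suppose that $d:=\dim K\ge m+1$. By (D3), $K$ contains a $d$-dimensional Cantor manifold $C$. Condition (4) with $k=m+1$ says that $T_{m+1}(K)$ is empty, so $C$ is not contained in a single fiber of $\pi$. Hence some coordinate $x_i$ is not constant on $C$.

For $a\in\mathbb R$ let $K^a=K\cap\{x_i=a\}$. Then $T_k(K^a)=T_k(K)\cap\{x_i=a\}$. By (1) and (4), for almost every $a$,
$$\mathcal H^{m-k}(T_k(K^a))=0\quad\text{for }k=0,\dots,m.$$
For such $a$ the induction hypothesis gives $\dim K^a\le m-1\le d-2$. Choose such an $a$ strictly between the minimum and the maximum of $x_i$ on $C$. Then $C\cap K^a$ disconnects $C$ and has dimension at most $d-2$, a contradiction. $\square$

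**Proof of Theorem 1.5.** Let $S_k$ be the sets of Proposition 2.2 for $f_1$, with $S_{n+1}=\emptyset$, and put
$$S_k^t:=\{x\in S_k\cap D\mid h(x)=t\}.$$
Let $K\subset G$ be compact. The fiber $K_x$ lies in the convex set $\hat\partial f_1(x)$, so $T_k(K)\subset S_k\cap D$. If $h=t$ on $K$, then $T_k(K)\subset S_k^t$.

**Claim 1.** Assertions (a) and (c) hold.

*Proof of Claim 1.* By Proposition 2.2, $\mathcal H^{n+1-k}(S_k)=0$ for $k=0,\dots,n+1$. Proposition 2.4 with $m=n$ gives (a).

Next apply Proposition 2.3 to $S_k\cap D$ with $s=n-k$. For almost every $t$ we obtain
$$\mathcal H^{n-1-k}(S_k^t)=0\quad\text{for }k=0,\dots,n-1.$$
Proposition 2.4 with $m=n-2$ gives (c).

**Claim 2.** There is a countable set $Q$ such that, for each $t\notin Q$, every compact subset of $G\cap\{h=t\}$ has dimension at most $n-1$.

*Proof of Claim 2.* Let $Q$ be the set of $t$ such that $\mathcal H^{n-k}(S_k^t)>0$ for some $k\in\{0,\dots,n\}$. The level sets of $h$ in $\operatorname{dom}f_1\cap\operatorname{dom}f_2$ are disjoint Borel sets, and $S_k$ has $\sigma$-finite $\mathcal H^{n-k}$ measure. Hence $Q$ is countable. For $t\notin Q$, apply Proposition 2.4 with $m=n-1$.

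**Claim 3.** Assertion (b) holds with this set $Q$.

*Proof of Claim 3.* Suppose that $K\subset G\cap\{h\notin Q\}$ is compact and has dimension greater than $n-1$. By (a), its dimension is $n$. By (P) and (D1), $K$ has a compact subset of dimension $n$ on which $h$ is continuous. By (D3), this subset contains an $n$-dimensional Cantor manifold $C$.

If $h$ took two values on $C$, we could choose between them a level $t$ for which (c) holds. The compact set $C\cap\{h=t\}$ would then disconnect $C$ and have dimension at most $n-2$, which is impossible. So $h$ takes a single value on $C$. This value is not in $Q$, contradicting Claim 2. $\square$

The main result now follows.

**Proof of Theorem 1.2.** Suppose that $h$ takes two different values on $M$. Choose strictly between them a level $t$ for which Theorem 1.5(c) holds, and let $N=M\cap\{h=t\}$.

The set $N$ is closed in $M$, and $M$ is locally compact and separable. Hence $N$ is a countable union of compact sets. Each of these has dimension at most $n-2$, so $\dim N\le n-2$ by (D1). On the other hand, $M\setminus N$ is the union of the disjoint, nonempty, relatively open sets $M\cap\{h<t\}$ and $M\cap\{h>t\}$. This contradicts (D2). $\square$

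**Proof of Corollary 1.3.** The assumptions give $M\subset G$ and make $h$ continuous on $M$. The component of $M$ containing $(\bar x,\bar v)$ is a connected $n$-manifold, and it is a neighborhood of that pair in $\operatorname{gph}\partial f_1$. Apply Theorem 1.2 to it. $\square$

**Proof of Corollary 1.4.** By Theorem 1.2, $f_1=f_2+c$ on $D=\operatorname{dom}\hat\partial f_1=\operatorname{dom}\hat\partial f_2$. Let $f_1(x)$ be finite, and let $x_j$ minimize $f_1+j\|\cdot-x\|^2$ over the closed unit ball centered at $x$. Then $f_1(x_j)\le f_1(x)$. Since $f_1$ is bounded below on the ball, $x_j\to x$. For large $j$ the minimizer is interior, so $x_j\in D$. Therefore
$$f_2(x)+c\le\liminf_j\,\big(f_2(x_j)+c\big)=\liminf_jf_1(x_j)\le f_1(x).$$
The inequality $f_2(x)+c\le f_1(x)$ is trivial when $f_1(x)=+\infty$. The reverse inequality follows by symmetry. $\square$

**Proof of Theorem 1.6.** Let $\Gamma_0$ be a nonempty open subset of $\Gamma$. It suffices to find a nonempty open subset of $\Gamma_0$ on which $h$ is constant. In both cases $\Gamma_0$ is locally compact. By (P) and Baire's theorem, we may shrink it so that $h$ is Lipschitz on $\pi(\Gamma_0)$. In case (i) we conclude by applying Theorem 1.2 to a component of $\Gamma_0$.

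Consider case (ii), and apply Proposition 2.2 to $f_1$. By Baire's theorem again, there are one of its sets $L$ and a nonempty open set $\Gamma_1\subset\Gamma_0$ such that $\Gamma_1\cap\pi^{-1}(L)$ is dense in $\Gamma_1$. Choose $(x_0,v_0)\in\Gamma_1$ with $x_0\in L$. Since $\Gamma_1$ is open in $\operatorname{gph}\hat\partial f_1$, we may take $v_0$ in the relative interior of $\hat\partial f_1(x_0)$.

After a translation, and subtraction of the same affine function from $f_1$ and $f_2$, we have $x_0=v_0=0$ and $f_1(0)=0$. Put $P=P_{x_0}$. Since $\pi(\Gamma_1)\subset\operatorname{cl}L$, inequality (3) gives
$$\|x'-x\|\le2\|Px'-Px\|\quad\text{for all }x,x'\in\pi(\Gamma_1).\tag{5}$$

The set $\hat\partial f_1(0)$ lies in $\ker P$ and is a neighborhood of $0$ in that subspace. Applying the subgradient inequality to small positive and negative multiples of a basis of $\ker P$, we find $\beta>0$ with
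$$f_1(x)\ge\beta\|x-Px\|+o(\|x\|).$$
Choose $\kappa>0$ and $r>0$ such that
$$K:=\{(x,v)\in\operatorname{gph}\hat\partial f_1\mid\|x\|\le r,\ \|v\|\le\kappa\}$$
is a compact subset of $\Gamma_1$. By decreasing $r$ we can arrange that, for some $\mu>0$,
$$f_1(x)+\kappa\|Px\|\ge\mu\|x\|\ \text{ when }\|x\|\le r,\qquad\|Pv\|\le\kappa/2\ \text{ when }(x,v)\in K.\tag{6}$$
The second inequality follows from the compactness of $K$ and the inclusion $K_0\subset\ker P$.

Let $O$ be the open ball of radius $\mu r/(3\kappa)$ about $0$ in the range of $P$. We claim that each $s\in O$ equals $Px$ for some $x\in\pi(K)$. For $0<\eta<\mu r/(3\kappa)$, let $x_\eta$ minimize
$$f_1(x)+\kappa\big(\|Px-s\|^2+\eta^2\big)^{1/2}\quad\text{over }\|x\|\le r.$$
Comparison with $x=0$ and (6) give $\mu\|x_\eta\|\le2\kappa\|s\|+\kappa\eta<\mu r$. The minimizer is therefore interior, and
$$v_\eta:=-\kappa\,\frac{Px_\eta-s}{(\|Px_\eta-s\|^2+\eta^2)^{1/2}}\in\hat\partial f_1(x_\eta).$$
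Thus $(x_\eta,v_\eta)\in K$. Since $Pv_\eta=v_\eta$, we get $\|v_\eta\|\le\kappa/2$ from (6), and hence $\|Px_\eta-s\|\le\eta$. Letting $\eta\searrow0$ and using the compactness of $K$ proves the claim.

By (5), the point $x=\xi(s)$ just found is unique, and $\xi$ is Lipschitz on $O$. Let $J\subset O$ be a segment. Then $\mathcal H^1(\xi(J))<\infty$, so Proposition 2.3, with exponent $1$, shows that $h(\xi(J))$ has Lebesgue measure zero. As $h\circ\xi$ is continuous, it is constant on $J$, and hence on $O$. So $h$ is constant on $\{(x,v)\in K\mid Px\in O\}$, which is a neighborhood of $(0,0)$ in $\Gamma_0$. $\square$

**Remark 2.5 (prox-regular functions).** Assume the hypotheses of [4, Theorem 1.2] in $\mathbb R^n$. Let $M_i$ be the graph of a sufficiently small $f_i$-attentive localization of $\partial f_i$ at $(\bar x,\bar v)$. By [16, Theorem 4.7], $M_i$ is an $n$-dimensional Lipschitz manifold around $(\bar x,\bar v)$. The inequality defining prox-regularity shows that $M_i\subset\operatorname{gph}\hat\partial f_i$ and that $f_i$ is continuous on $M_i$.

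Since $f_1$ is subdifferentially continuous at $(\bar x,\bar v)$, near that pair we have
$$M_2\subset\operatorname{gph}\partial f_2=\operatorname{gph}\partial f_1=M_1 .$$
By invariance of domain, these four sets coincide in a smaller neighborhood. Hence both functions are subdifferentially continuous there, and Corollary 1.3 gives the conclusion of [4].

**Remark 2.6 (other sets and other subgradients).** The proof of Theorem 1.2 applies to every $\sigma$-compact set $M\subset G$ that cannot be disconnected by a relatively closed subset of dimension at most $n-2$.

Also, the definition of a Fréchet subgradient enters the proofs of Theorems 1.2 and 1.5 only through Lemma 2.1 and the convexity of $\hat\partial f(x)$. Both facts remain true for the Clarke subdifferential $\partial_Cf$ of a locally Lipschitz function that satisfies, at every $x$,
$$\sup_{v\in\partial_Cf(y)}|f(y)-f(x)-\langle v,y-x\rangle|=o(\|y-x\|)\quad\text{as }y\to x.$$
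Semismooth functions have this property; see [17]. To prove the lemma in this case, let $X_j$ be the closed set of points $x$ for which the left side is at most $\varepsilon\|y-x\|$ whenever $\|y-x\|<1/j$. Cover $X_j$ by countably many closed subsets of diameter less than $1/j$, and take for the sets $E$ the parts of $\operatorname{gph}\partial_Cf$ lying over them. Thus Theorems 1.2 and 1.5 hold with $\partial_Cf_i$ in place of $\hat\partial f_i$ for each $f_i$ that is locally Lipschitz and semismooth.
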